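\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\h}{\mathcal{H}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Enc}{\mathsf{Enc}}
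\newcommand{\Dec}{\mathsf{Dec}}

\title{\bf Super-activating Null Quantum Memory\\ for an Arbitrarily Long Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum memory cell is null if its noise has only one stationary state. Finite-dimensional null cells are known never to combine into a memory that keeps quantum information forever. In this paper we show that this obstruction has no finite-time counterpart that is independent of the dimension. For all $k$, $T$ and $\eps>0$, we construct a finite-dimensional cell that takes every input to within $\eps$ of the maximally mixed state, in trace norm, in one step. Two independent copies of it nevertheless keep $k$ qubits with error $\eps$ for $T$ steps, with no intervention and no record of the elapsed time. The noise can be chosen to satisfy detailed balance. Hence the trace-norm mixing time of the tensor square of a reversible quantum Markov chain is not bounded by any function of the mixing time of the chain, in discrete or in continuous time. The dimension of our cell grows extremely fast with $T$. If the cell may be an infinite chain of finite-dimensional sites, then one cell and one encoding work at all times, with arbitrarily small decoding error. The proof rests on a construction of finite groups with many families of subgroups, such that each family behaves almost freely although members of different families always intersect nontrivially.
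\end{abstract}

\section{Introduction}

The simplest way to store quantum information is to encode it, leave the system alone, and decode it later. If the same noise $\e$ acts at every time step, what survives an unknown number of steps is described by the noiseless subsystems of $\e$. Together they form a hybrid quantum memory cell \cite{Kup,BNPV}. Guan, Feng and Ying \cite{GFY} asked what can be gained by using such cells collectively. They found that purely classical cells can jointly hold quantum information, but that \emph{null} cells, which hold nothing on their own, cannot. Later work determined the infinite-time capacities of every finite-dimensional cell and proved that they are additive \cite{FRT,SRD,SD}. The accompanying finite-time estimates depend on the dimension of the cell. So does the general bound of Kastoryano, Reeb and Wolf \cite{KRW} on the convergence of a product of quantum Markov chains.

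A real memory has to last for a long but finite time, and this leaves a basic question. \emph{If one cell forgets its input in a single step, for how long can two such cells remember?} Two classical chains also forget in a single step, at the cost of doubling the error. For quantum cells, the results above suggest that entanglement might buy a few steps, after which the repeated noise should win.

Much is known about a single application of the noise. Zero-error capacities can be super-activated \cite{Duan,CCH}, even from no classical capacity to positive quantum capacity \cite{CS}. The Holevo information is superadditive \cite{Has}, and products of free groups \cite{CY} lead to unbounded violations in finite dimension \cite{Wang}. Several contraction coefficients and strong data processing constants fail to tensorize \cite{HRS,Cao}. A one-step example, however, gives no means of taking a second step. Once a forgetful noise has acted on both cells, a measurement of one cell reveals almost nothing about the other. Nobody is present to turn this state back into the entangled input that the example requires, and no part of the system is shielded from the noise.

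In this paper we show that the two cells can remember for as long as we like. For all $k$, $T$ and $\eps>0$ there is a finite-dimensional cell $\e$ such that
\begin{itemize}
\item every output of $\e$ is within $\eps$ of the maximally mixed state in trace norm;
\item $\e\otimes\e$ stores $k$ qubits with error $\eps$ for any unknown number of steps up to $T$.
\end{itemize}
The cell is self-adjoint for the Hilbert--Schmidt inner product, so it is a reversible quantum Markov chain (Theorem~\ref{thm:quantum}). It follows that trace-norm mixing times do not tensorize in any dimension-free sense, even for reversible chains or reversible Lindbladians (Corollary~\ref{cor:mixing}). For a cell that is an infinite chain of finite-dimensional sites, the super-activation never ends (Theorem~\ref{thm:infinite}). These are existence results. The finite-dimensional cells are enormous, and their storage error is small but not claimed to be zero. Forgetting is always measured in trace norm, and we do not claim that the Holevo information of a cell is small.

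The cell is built from a finite group whose generators sit at the points of a high-dimensional grid. At each step the noise keeps only the subgroup belonging to a random axis-parallel slice. Slices in different directions always meet, so two entangled cells go on sharing a generator for many steps. A single cell forgets if parallel slices behave like free factors. The main work is to achieve this in all directions at once inside one finite group.

Several ingredients come from elsewhere. For one step, the requirement that any two random choices of a subsystem retain a common observable appears in \cite{Low}. We remove a small subspace on which the norm estimates of an infinite group fail, and Shou and Gorshkov \cite{SG} use a damping factor for a related purpose. Scrambling data with a key that can only be recovered with entanglement is in the spirit of \cite{LWZG}. On the group-theoretic side we use Powers' averaging argument \cite{Pow}, retractable groups as in \cite{ABO}, and a theorem of Boler and Evans \cite{BE}, applied as it is to graph products \cite{Green}. The plan of making subgroups finite while keeping residual finiteness is suggested by Wise's work \cite{Wise}, although none of that theory is needed.

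\section{Quantum memory over finite times}

A \emph{memory cell} is a quantum operation $\e$, that is, a completely positive trace-preserving map on the operators of a Hilbert space $\h$. All cells are finite-dimensional, except in Theorem~\ref{thm:infinite}. Following \cite{GFY}, a cell is \emph{null} if it has exactly one stationary state. We write $\pi$ for the maximally mixed state and $\Pi(X)=\tr(X)\pi$ for the completely depolarizing operation. The operator, trace and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\diamond$. Identity maps and identity operators on other tensor factors are often omitted.

Let $\e^*$ be the adjoint of $\e$ for the Hilbert--Schmidt inner product. We call $\e$ \emph{symmetric} if $\e^*=\e$. This is detailed balance with respect to $\pi$, and it implies that $\e$ is unital.

\begin{definition}
A cell $\e$ on $\h$ is $(m,\eps)$-\emph{forgetful} if
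\[
\big\|\big(\id_m\otimes(\e-\Pi)\big)(\rho)\big\|_1\le\eps
\]
for every state $\rho$ on $\CC^m\otimes\h$. For $m=1$ we say that $\e$ is $\eps$-\emph{forgetful}.
\end{definition}

\begin{definition}\label{def:store}
Two copies of $\e$ \emph{store $k$ qubits for $T$ steps with error $\eps$} if there are quantum operations $\Enc$, from $k$ qubits to $\h\otimes\h$, and $\Dec$, in the opposite direction, such that
\[
\big\|\Dec\circ(\e^s\otimes\e^t)\circ\Enc-\id\big\|_\diamond\le\eps
\qquad\text{for all integers } 0\le s,t\le T .
\]
\end{definition}

As in \cite{GFY}, the decoder is not told how often the noise has acted. Here the two cells may even have been hit a different number of times. The following standard facts show what forgetfulness does guarantee.

\begin{lemma}\label{lem:basic}
Let $\e$ be a unital $(m,\eps)$-forgetful cell of dimension $d$, where $\eps<1$, and let $t\ge1$.
\begin{enumerate}
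\item[(1)] $\|\e^t(\rho)-\pi\|_1\le\eps^t$ for every state $\rho$.
\item[(2)] $\|\e^t\otimes\e^t-\Pi\otimes\Pi\|_\diamond\le4d\eps^t$. In particular, $\e$ and $\e\otimes\e$ are null.
\item[(3)] $\|(\e\otimes\e)(\rho)-\pi\otimes\pi\|_1\le2\eps$ whenever $\rho$ is a mixture of pure states of Schmidt rank at most $m$.
\end{enumerate}
\end{lemma}
\begin{pf}
Splitting a Hermitian $X$ into its positive and negative parts gives $\|(\e-\Pi)(X)\|_1\le\eps\|X\|_1$. Unitality gives $(\e-\Pi)^t=\e^t-\Pi$, and (1) follows. Passing to non-Hermitian $X$ costs a factor $2$, and passing to the diamond norm costs a factor $d$ (see \cite[proof of Theorem 7]{KRW}). Replacing the two tensor factors one at a time then gives (2). For (3), we may assume that $\rho$ is pure. Then $(\e\otimes\id)(\rho)$ is within $\eps$ of $\pi\otimes\rho_2$, where $\rho_2$ is the second marginal, and $\e(\rho_2)$ is within $\eps$ of $\pi$.
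\end{pf}

Thus two forgetful cells can remember only through entanglement, and only for $O(\log d)$ steps. We will see that no bound independent of $d$ holds.

\section{Long-lived super-activation for classical information}

We first fix some notation for groups. For a group $G$, let $u_g|h\rangle=|gh\rangle$ be the left regular representation on $\ell^2(G)$, and let $\CC G$ be the linear span of the $u_g$. Let $\MM_m$ be the algebra of $m\times m$ matrices. An element $x=\sum_gx_g\otimes u_g$ of $\MM_m\otimes\CC G$ is \emph{centered} if its coefficient at the identity is zero. If $x$ is supported on a subgroup, its norm is the same whether it is computed in the subgroup or in $G$.

Write $[L]=\{1,\dots,L\}$. A \emph{grid} is a set $S=[L_1]\times\dots\times[L_n]$, and its \emph{slices in direction $i$} are the sets
\[
S_{i,b}=\{p\in S:p_i=b\},\qquad b\in[L_i].
\]
If $G$ has a distinguished subgroup $Z_p$ for each $p\in S$, then $G_U$ denotes the subgroup generated by the $Z_p$ with $p\in U$. In particular $G_\emptyset=\{1\}$.

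\begin{lemma}\label{lem:group}
For all $n\ge1$ and $0<\delta<1$ there is a grid $S=[L_1]\times\dots\times[L_n]$ with the following property. For every finite abelian group $Z$ and every $m\ge1$, there are a finite group $G$, generated by subgroups $Z_p$ $(p\in S)$, and a projection $P$ on $\ell^2(G)$ such that
\begin{enumerate}
\item[(1)] $G_U\cap G_{U'}=G_{U\cap U'}$ for all $U,U'\subseteq S$, and some homomorphism $\theta:G\to Z$ maps every $Z_p$ isomorphically onto $Z$;
\item[(2)] $\tr(I-P)\le\delta^2|G|$;
\item[(3)] for every direction $i$ and all centered $x_b\in\MM_m\otimes\CC G_{S_{i,b}}$,
\[
\Big\|\frac1{L_i}\sum_{b=1}^{L_i}x_b\,(I\otimes P)\Big\|\le\delta\max_b\|x_b\| .
\]
\end{enumerate}
\end{lemma}

The proof is given in the Appendix. It matters that the grid is fixed before $Z$ is chosen.

\begin{example}\rm
For $n=2$ the slices are rows and columns. Prepare two cells in the state $|G|^{-1/2}\sum_g|g,g\rangle$, which is fixed by every $u_g\otimes u_g$. Let the first cell keep only the algebra of a random row, and the second only that of a random column. The row and the column meet in a point $p$, so $u_g\otimes u_g$ still has expectation $1$ for all $g\in Z_p$. This much holds even for $G=Z^S$, but for that group a single cell also remembers a great deal. Part (3) of the lemma excludes this. On the range of $P$, no state can have a large bias on many rows, or on many columns.
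\end{example}

We now prove the classical form of our result. We allow the noise to add a shift to the stored value at each step, because this will be used in the next section. Let $\FF_3$ be the field with three elements, and put $\omega=\exp(2\pi\mathrm{i}/3)$.

\begin{theorem}\label{thm:classical}
Let $l,m,T\ge1$ be integers, let $0<\eps<1$, and put $\Lambda=\FF_3^l$. There are a finite-dimensional space $\h$, cells $\n_a$ on $\h$ $(a\in\Lambda)$, pure states $\Phi_e$ on $\h\otimes\h$ $(e\in\Lambda)$, and a measurement on $\h\otimes\h$ with outcomes in $\Lambda$, such that:
\begin{enumerate}
\item[(1)] every $\n_a$ is $(m,\eps)$-forgetful, and $\n_a^*=\n_{-a}$;
\item[(2)] for all $0\le s,t\le T$ and all $e,a_1,\dots,a_s,a'_1,\dots,a'_t\in\Lambda$, measuring the state
\[
\big(\n_{a_s}\cdots\n_{a_1}\otimes\n_{a'_t}\cdots\n_{a'_1}\big)(\Phi_e)
\]
gives the outcome $e+\sum_ja_j+\sum_ja'_j$ with probability at least $1-\eps$.
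\end{enumerate}
\end{theorem}
\begin{pf}
Put $\delta=\eps/(14T)$, fix an integer $n\ge2T^2/\delta$, and let $S$ be the grid of Lemma~\ref{lem:group}. Choose $r\ge l$ so large that
\begin{equation}\label{eq:r}
3^r\ge4\,|\Lambda|\,|S|/\delta^2 .
\end{equation}
Put $Z=\FF_3^r$ and regard $\Lambda$ as a subspace of $Z$. Let $G$, $\theta$ and $P$ be given by the lemma, and put $\h=\ell^2(G)$.

\smallskip
\emph{Step 1: the cells.}
For $U\subseteq S$, let
\[
E_U(X)=\frac1{|G|}\sum_{g\in G_U}\tr(u_g^\dagger X)\,u_g .
\]
This is the orthogonal projection onto the unital $*$-algebra $\CC G_U$. It is therefore the trace-preserving conditional expectation onto that algebra, and a symmetric quantum operation. We have $E_\emptyset=\Pi$, and Lemma~\ref{lem:group}(1) gives $E_UE_{U'}=E_{U\cap U'}$. The operation that keeps a random slice is
\[
\A=\frac1n\sum_{i=1}^n\frac1{L_i}\sum_{b=1}^{L_i}E_{S_{i,b}} .
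\]
For $a\in\Lambda$, define $V_a|g\rangle=\omega^{a\cdot\theta(g)}|g\rangle$ and $\V_a(X)=V_aXV_a^\dagger$. Then $\V_a(u_g)=\omega^{a\cdot\theta(g)}u_g$. So $\V_a$ preserves every $\CC G_U$. Since it is unitary for the Hilbert--Schmidt inner product, it commutes with every $E_U$, and hence with $\A$.

Next put $R=I-(1-\delta)P$ and $\sigma=R/\tr R$, and define a \emph{filter}
\[
\Cf(X)=(1-\delta)PXP+\tr(RX)\,\sigma .
\]
This is a symmetric quantum operation. Since $R=\delta I+(1-\delta)(I-P)$, Lemma~\ref{lem:group}(2) shows that $\sigma$ is a mixture of states in which $\pi$ has weight at least $1-\delta$. Thus $\|\sigma-\pi\|_1\le2\delta$. We define
\[
\n_a=\Cf\,\V_a\,\A\,\Cf,\qquad
|\Phi_e\rangle=(V_e\otimes I)\,\frac1{\sqrt{|G|}}\sum_{g\in G}|g,g\rangle .
\]
Then $\n_a^*=\Cf\A\V_{-a}\Cf=\n_{-a}$.

\smallskip
\emph{Step 2: one cell forgets.}
Let $X$ be an operator on $\CC^m\otimes\h$ with $\|X\|\le1$. The operators $(E_{S_{i,b}}-\Pi)(X)$ are centered and have norm at most $2$. Lemma~\ref{lem:group}(3) therefore gives $\|(\A-\Pi)(X)\,P\|\le2\delta$. By duality, every state $\rho$ on $\CC^m\otimes\h$ satisfies
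\[
\|(\A-\Pi)(P\rho P)\|_1\le2\delta\tr(P\rho).
\]
We also have $\|\A(\sigma)-\pi\|_1\le2\delta$. The two terms of $\Cf(\rho)$ are positive and their traces add up to $1$, so $\A\Cf$ is $(m,2\delta)$-forgetful. Since $\Cf\V_a$ is a unital quantum operation, $\n_a$ is $(m,2\delta)$-forgetful as well. This proves (1).

\smallskip
\emph{Step 3: the evolution without filters.}
Put $f_0=e+\sum_ja_j+\sum_ja'_j$, and omit every $\Cf$ for the moment. The power $\A^s$ is the average of $E_U$, where $U$ is the intersection of $s$ independent random slices. Likewise $\A^t$ is an average of operations $E_{U'}$. The final state is thus a mixture of states $\xi=\xi_{U,U'}$ with
\begin{equation}\label{eq:corr}
\tr\big(\xi\,(u_g\otimes u_g)\big)=
\begin{cases}\omega^{-f_0\cdot\theta(g)}&\text{if }g\in G_{U\cap U'},\\0&\text{otherwise.}\end{cases}
\end{equation}
If $s=0$ or $t=0$, this holds with $U=S$ or $U'=S$, respectively. The set $U\cap U'$ is nonempty whenever the $s+t$ slices have distinct directions. So it is empty with probability at most $\binom{2T}{2}/n\le\delta$.

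For $p\in S$ and $f\in\Lambda$, the operator
\[
Q_{p,f}=\frac1{|Z|}\sum_{g\in Z_p}\omega^{f\cdot\theta(g)}\,u_g\otimes u_g
\]
is the average of a unitary representation, and hence a projection. By \eqref{eq:corr} and Lemma~\ref{lem:group}(1),
\begin{equation}\label{eq:Q}
\tr(\xi Q_{p,f})=
\begin{cases}
1&\text{if }p\in U\cap U'\text{ and }f=f_0,\\
0&\text{if }p\in U\cap U'\text{ and }f\ne f_0,\\
3^{-r}&\text{if }p\notin U\cap U'.
\end{cases}
\end{equation}

\smallskip
\emph{Step 4: the measurement.}
Let $P_f$ be the spectral projection of $\sum_{p\in S}Q_{p,f}$ for the interval $[\delta,\infty)$. For $f\ne f_0$, \eqref{eq:Q} and Markov's inequality give $\tr(\xi P_f)\le|S|/(3^r\delta)$. Now suppose that some $p$ lies in $U\cap U'$. Then $\xi$ is supported in the range of $Q_{p,f_0}$, and
\[
\|(I-P_{f_0})Q_{p,f_0}\|^2=\|(I-P_{f_0})Q_{p,f_0}(I-P_{f_0})\|\le\delta .
\]
Hence $\tr(\xi(I-P_{f_0}))\le\delta$.

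Put $B=\sum_fP_f$ and measure with the operators $B^{-1/2}P_fB^{-1/2}$. Inverses are taken on the support, and the kernel of $B$ is assigned to an arbitrary outcome. This measurement does not depend on $s$, $t$, $e$ or the shifts. The Hayashi--Nagaoka inequality \cite[Lemma 2]{HN} states that
\[
I-(X+Y)^{-1/2}X(X+Y)^{-1/2}\le2(I-X)+4Y\qquad(0\le X\le I,\ Y\ge0).
\]
Apply it with $X=P_{f_0}$ and $Y=B-P_{f_0}$. By \eqref{eq:r}, the error probability in the state $\xi$ is at most $3\delta$ when $U\cap U'\neq\emptyset$. Without filters, the total error probability is therefore at most $4\delta$.

\smallskip
\emph{Step 5: restoring the filters.}
In the evolution without filters, each cell has marginal $\pi$ at all times. Let $\rho$ be any state of the pair with these marginals, and apply $\Cf$ to one cell. We have $\tr((I-P)\rho)\le\delta^2$ and $\rho-P\rho P=(I-P)\rho+P\rho(I-P)$. The Cauchy--Schwarz inequality gives $\|\rho-P\rho P\|_1\le2\delta$, and so
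\[
\|\Cf(\rho)-\rho\|_1\le2\delta+\delta+\tr(R\pi)\le5\delta .
\]
There are at most $4T$ filters. Insert them one at a time, starting with the last, so that each new filter acts on a state of the unfiltered evolution. The final state changes by at most $20T\delta$ in trace norm, and the error probability by at most $10T\delta$. Since $4\delta+10T\delta\le\eps$, this proves (2).
\end{pf}

With all shifts equal to zero, the theorem says that two copies of the symmetric forgetful cell $\n_0$ keep $l$ trits for $T$ steps, with error probability at most $\eps$.

\section{Long-lived super-activation for quantum information}

We now add a data register to each cell and let the noise scramble it with a random key. The same key is used as the shift in Theorem~\ref{thm:classical}. The decoder learns only the sum of all keys used in both cells. It turns out that one subsystem of the two data registers is affected only by this sum.

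\begin{theorem}\label{thm:quantum}
For all integers $k,m,T\ge1$ and every $0<\eps<1$, there is a finite-dimensional symmetric memory cell $\e$ such that
\begin{enumerate}
\item[(1)] $\e$ is $(m,\eps)$-forgetful;
\item[(2)] two copies of $\e$ store $k$ qubits for $T$ steps with error $\eps$.
\end{enumerate}
\end{theorem}
\begin{pf}
It is enough to store $k$ qutrits. Put $\h_0=\ell^2(\FF_3^k)$ and $\Lambda=\FF_3^k\times\FF_3^k$. For $a=(x,z)\in\Lambda$, define
\[
W_a|j\rangle=\omega^{z\cdot j}|j+x\rangle,\qquad\W_a(X)=W_aXW_a^\dagger .
\]
These Weyl operations satisfy $\W_a\W_{a'}=\W_{a+a'}$ and $\W_a^*=\W_{-a}$, and their average is $\Pi$. Apply Theorem~\ref{thm:classical} with $2k$, $3^km$, $T$, $\eps/2$ in place of $l$, $m$, $T$, $\eps$. On $\h_0\otimes\h$ define
\[
\e=\frac1{|\Lambda|}\sum_{a\in\Lambda}\W_a\otimes\n_a .
\]
This cell is symmetric. Consider an input with a reference system of dimension $m$. Replacing every $\n_a$ by $\Pi$ changes the output by at most $\eps/2$, and it turns $\e$ into $\Pi\otimes\Pi$. This proves (1).

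For (2), let $J$ be the unitary on $\h_0\otimes\h_0$ given by $J|j,j'\rangle=|j+j',j-j'\rangle$. Since $2=-1$ in $\FF_3$,
\[
z\cdot j+z'\cdot j'=-(z+z')\cdot(j+j')-(z-z')\cdot(j-j').
\]
With $\widetilde W_{(x,z)}=W_{(x,-z)}$, this gives
\begin{equation}\label{eq:J}
J\,(W_a\otimes W_{a'})\,J^\dagger=\widetilde W_{a+a'}\otimes\widetilde W_{a-a'} .
\end{equation}
Encode $|\psi\rangle\in\h_0$ by placing $J^\dagger(|\psi\rangle\otimes|0\rangle)$ in the two copies of $\h_0$, and $\Phi_0$ in the two copies of $\h$. To decode, perform the measurement of Theorem~\ref{thm:classical} and call its outcome $f$. Then apply $J$ to the data registers, discard the second one, and apply $\widetilde W_f^\dagger$ to the first.

The operation $\e^s\otimes\e^t$ is an average over two sequences of keys. Fix such sequences, with sums $a$ and $a'$. The data registers then undergo $\W_a\otimes\W_{a'}$. Independently of the data, the outcome is $f=a+a'$ with probability at least $1-\eps/2$. In that case, \eqref{eq:J} shows that the input is recovered exactly. So $\Dec\circ(\e^s\otimes\e^t)\circ\Enc$ is a mixture of unitary operations in which the identity has weight at least $1-\eps/2$. Its diamond distance from the identity is at most $\eps$.
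\end{pf}

For a unital chain or semigroup, define the \emph{mixing time} as the first time at which every initial state has come within $1/2$ of the maximally mixed state in trace norm.

\begin{corollary}\label{cor:mixing}
Let $k,T\ge1$ be integers and let $0<\eps\le1/4$.
\begin{enumerate}
\item[(1)] There is a finite-dimensional symmetric quantum operation $\e$ with mixing time $1$ such that $\e\otimes\e$ has mixing time greater than $T$.
\item[(2)] There is a finite-dimensional symmetric Lindbladian $\mathcal L$ with $\|e^{t\mathcal L}(\rho)-\pi\|_1\le2e^{-t/2}$ for all states $\rho$ and all $t\ge0$, such that a fixed encoder and decoder for $k$ qubits satisfy
\[
\|\Dec\circ(e^{t\mathcal L}\otimes e^{t\mathcal L})\circ\Enc-\id\|_\diamond\le\eps\qquad(0\le t\le T).
\]
One copy has mixing time less than $3$, and two copies have mixing time greater than $T$.
\end{enumerate}
\end{corollary}
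\begin{pf}
While a qubit can be decoded with error $\eps\le1/4$, the states encoding $|0\rangle$ and $|1\rangle$ are at distance at least $3/2$. They cannot both be within $1/2$ of $\pi\otimes\pi$. So (1) follows from Theorem~\ref{thm:quantum}.

For (2), apply the theorem with error $\eps/2$ and with $T'\ge8T/\eps$ steps, and put $\mathcal L=\e-\id$. Then $e^{t\mathcal L}$ is the average of $\e^s$ over a Poisson variable $s$ of mean $t$. By Lemma~\ref{lem:basic}(1),
\[
\|e^{t\mathcal L}(\rho)-\pi\|_1\le\sum_{s\ge0}e^{-t}\frac{t^s}{s!}\,2(\eps/2)^s\le2e^{-t/2}.
\]
For $t\le T$, Markov's inequality shows that one of two such Poisson variables exceeds $T'$ with probability at most $\eps/4$. The storage error is thus at most $\eps/2+2\cdot\eps/4$.
\end{pf}

Two features of these results deserve comment. First, entanglement is needed throughout the storage period. Suppose that $\eps<1/3$ in Theorem~\ref{thm:quantum}. At a time $t<T$, the states encoding $|0\rangle$ and $|1\rangle$ cannot both be mixtures of pure states of Schmidt rank at most $m$. If they were, Lemma~\ref{lem:basic}(3) would bring them within $4\eps<2-2\eps$ of each other one step later. This is a finite-time analogue of the role of entangled stationary states in \cite{GFY}. Secondly, for a fixed $\eps$, Lemma~\ref{lem:basic}(2) forces the dimension to grow at least exponentially with $T$. So no finite-dimensional cell can serve for all $T$.

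An infinite cell can. Consider a chain of finite-dimensional sites $\h_0,\h_1,\h_2,\dots$. A state of the chain is a family of states $\rho^{[N]}$ on $\h_0\otimes\dots\otimes\h_N$ that is consistent under partial traces. We specify a cell on the chain by quantum operations $\e^{[N]}$ on these spaces such that $\tr_N\circ\,\e^{[N]}=\e^{[N-1]}\circ\tr_N$, where $\tr_N$ traces out site $N$. Their adjoints define a unital completely positive map on the quasi-local algebra of the chain. We call the cell symmetric, or $\eps$-forgetful, if every $\e^{[N]}$ is. Forgetfulness then says that every output is within $\eps$ of the tracial state, in the norm of functionals on the whole algebra.

\begin{theorem}\label{thm:infinite}
Let $k\ge1$ and $0<\eps<1$. There are a symmetric $\eps$-forgetful cell $\e$ on an infinite chain of finite-dimensional sites, an encoding $\Enc$ of $k$ qubits into two copies of the chain, and decoders $\Dec_j$ $(j\ge1)$ acting only on the sites $0$ and $j$ of the two copies, such that
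\[
\|\Dec_j\circ(\e^s\otimes\e^t)\circ\Enc-\id\|_\diamond\le2^{1-j}\eps\qquad\text{whenever }j\ge\max\{s,t\}.
\]
In particular, at every time the qubits can be recovered with arbitrarily small error.
\end{theorem}
\begin{pf}
Keep $\h_0$, $\Lambda$, $\W_a$ and $J$ from the proof of Theorem~\ref{thm:quantum}. For $j=1,2,\dots$ in turn, apply Theorem~\ref{thm:classical} with $T=j$, error $2^{-j}\eps$, and $m=\prod_{i<j}\dim\h_i$. This gives a space $\h_j$, cells $\n_a^{(j)}$ and a state $\Phi_0^{(j)}$. Define
\[
\e^{[N]}=\frac1{|\Lambda|}\sum_{a\in\Lambda}\W_a\otimes\n_a^{(1)}\otimes\dots\otimes\n_a^{(N)} .
\]
These operations are consistent and symmetric. Replace $\n_a^{(N)},\dots,\n_a^{(1)}$ by $\Pi$, in this order. When site $j$ is treated, the later sites have already been traced out and replaced, so the reference system consists of the earlier sites only. The total change in the output is at most $\sum_j2^{-j}\eps\le\eps$, and the resulting operation is completely depolarizing. So $\e$ is $\eps$-forgetful.

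Encode the data in the two copies of site $0$ as before, and place $\Phi_0^{(j)}$ in the two copies of site $j$, for every $j\ge1$. On the sites $0$ and $j$, the encoding and the evolution are those in the proof of Theorem~\ref{thm:quantum}. The decoder from that proof has error at most $2\cdot2^{-j}\eps$ for $s,t\le j$.
\end{pf}

By Lemma~\ref{lem:basic}(1), one such chain is within $\eps^t$ of its unique stationary state after $t$ steps, whatever the input. The additivity of infinite-time capacities \cite{FRT,SD} therefore does not extend to infinite chains. We do not obtain a noiseless subsystem on any finite set of sites: as time passes, the decoder has to reach further along the chain.

\section{Conclusion}

We have shown that two copies of a cell which forgets in one step, in trace norm, can preserve quantum information with small error for any prescribed time. The cell may satisfy detailed balance, and the decoder needs no clock. The impossibility of super-activating null cells to store quantum information is thus a statement about fixed finite dimension and infinite time. In particular, any general upper bound on the mixing time of a product of quantum Markov chains must use more than the mixing times of the factors.

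Our construction passes through a long sequence of finite quotients, and we have not tried to bound its size. Lemma~\ref{lem:basic} leaves room for a lifetime proportional to the number of qubits in the cell, and the true growth rate is open. We also do not know whether Theorem~\ref{thm:quantum} holds when forgetting is measured in relative entropy, or with zero storage error. Finally, one may ask for a cell of which $N$ copies forget in one step while $N+1$ copies remember for a long time. We have treated $N=1$.

\section*{Appendix: Proof of Lemma~\ref{lem:group}}

In a free product of groups $Z_p$, parallel slices are free, but the group is infinite. A finite quotient can imitate the free product on any finite set of elements chosen in advance. This is not enough, because we need an estimate for \emph{all} elements of the slices of that same quotient. We therefore make the subgroups finite in stages. The stages are ordered so that each part of a slice becomes finite while it is still almost free from the corresponding parts of the parallel slices.

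Let $S$ be a finite set, and let $F$ be the free product of copies $Z_p$ $(p\in S)$ of a finite abelian group $Z$. For $U\subseteq S$, let $r_U:F\to F_U$ be the homomorphism that fixes $Z_p$ for $p\in U$ and is trivial on the other factors. Then $r_Ur_{U'}=r_{U\cap U'}$. Call a normal subgroup $N$ of $F$ \emph{stable} if $r_U(N)\subseteq N$ for all $U$.

If $\Gamma$ is the quotient of $F$ by a stable subgroup, each $r_U$ induces a retraction of $\Gamma$ onto $\Gamma_U$. An element fixed by $r_U$ and $r_{U'}$ is fixed by $r_{U\cap U'}$, so
\begin{equation}\label{eq:cap}
\Gamma_U\cap\Gamma_{U'}=\Gamma_{U\cap U'} .
\end{equation}
Hence for each $g\in\Gamma$ there is a smallest set $U$ with $g\in\Gamma_U$. We call it the \emph{content} $c(g)$.

Recall that a group is \emph{residually finite} if every nontrivial element survives in some finite quotient. Equivalently, every finite set of nontrivial elements is avoided by some normal subgroup of finite index. A \emph{clique} of a graph is a set of pairwise adjacent vertices, possibly empty or a single point.

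\begin{lemma}\label{lem:clique}
Fix a graph on $S$ and a stable subgroup $N$ of finite index in $F$. Let $K$ be the normal closure of the subgroups $N\cap F_C$, where $C$ runs over the cliques, and put $\Gamma=F/K$.
\begin{enumerate}
\item[(1)] $K$ is stable, $K\subseteq N$, and $K\cap F_C=N\cap F_C$ for every clique $C$. In particular, $\Gamma_C$ is finite.
\item[(2)] $\Gamma$ is residually finite.
\item[(3)] There are sets $Y_p\subseteq\Gamma$ $(p\in S)$ with the following properties.
\begin{enumerate}
\item[(a)] If $c(h)$ is a clique containing $p$, then for every $\gamma\in\Gamma$ at least one of $\gamma$ and $h\gamma$ lies in $Y_p$.
\item[(b)] If $p\ne q$ are not adjacent and $p,q\notin c(h)$, then $hY_p\cap Y_q=\emptyset$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{pf}
Let $K_U$ be the normal closure in $F_U$ of the subgroups $N\cap F_C$, for the cliques $C\subseteq U$. Since $r_U(N\cap F_C)\subseteq N\cap F_{C\cap U}$, we have
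\[
r_U(K)\subseteq K_U\subseteq K\cap F_U\subseteq r_U(K).
\]
So $K$ is stable and $\Gamma_U=F_U/K_U$. The rest of (1) follows from $N\cap F_C\subseteq K\subseteq N$.

Suppose that every clique contained in $U_1\cup U_2$ lies in $U_1$ or in $U_2$. Comparing the presentations just obtained, we get an amalgamated free product
\begin{equation}\label{eq:amalgam}
\Gamma_{U_1\cup U_2}=\Gamma_{U_1}*_{\Gamma_{U_1\cap U_2}}\Gamma_{U_2}.
\end{equation}

For (2) we use the theorem of Boler and Evans \cite{BE}: if $H_1$ and $H_2$ are residually finite and $H_0$ is a retract of both, then $H_1*_{H_0}H_2$ is residually finite. We show by induction on $|U|$ that $\Gamma_U$ is residually finite. If $U$ is a clique, then $\Gamma_U$ is finite. Otherwise, choose non-adjacent $p\ne q$ in $U$ and apply \eqref{eq:amalgam} to $U\setminus\{p\}$ and $U\setminus\{q\}$. The amalgamated subgroup is a retract of both factors, so the theorem applies.

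For (3) we use the normal form theorem \cite[Chapter IV.2]{LS}. Every element of $H_1*_{H_0}H_2$ outside $H_0$ is the product of a \emph{reduced word}, that is, a nonempty word whose letters lie alternately in $H_1\setminus H_0$ and $H_2\setminus H_0$, starting with either. No reduced word represents an element of $H_0$, and the factor containing the first letter depends only on the element represented. We say that the element \emph{starts in} this factor. Left multiplication by $H_0$ does not change the factor in which an element starts. An element that starts in $H_1$ does not belong to $H_2$.

Let $\lk(p)$ be the set of neighbors of $p$, and put $\st(p)=\lk(p)\cup\{p\}$. By \eqref{eq:amalgam},
\begin{equation}\label{eq:split1}
\Gamma=\Gamma_{\st(p)}*_{\Gamma_{\lk(p)}}\Gamma_{S\setminus\{p\}} .
\end{equation}
Let $Y_p$ be the set of elements that start in $\Gamma_{\st(p)}$. In the situation of (a), we have $h\in\Gamma_{\st(p)}\setminus\Gamma_{\lk(p)}$. If $\gamma\notin Y_p$, then $\gamma$ lies in $\Gamma_{\lk(p)}$ or starts in the other factor. In both cases $h\gamma\in Y_p$.

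In the situation of (b), there is a second splitting
\begin{equation}\label{eq:split2}
\Gamma=\Gamma_{S\setminus\{q\}}*_H\Gamma_{S\setminus\{p\}},\qquad H=\Gamma_{S\setminus\{p,q\}} .
\end{equation}
We claim that every $\gamma\in Y_p$ starts in $\Gamma_{S\setminus\{q\}}$ for this splitting. Take a reduced word for $\gamma$ in \eqref{eq:split1}, and mark those letters from $\Gamma_{S\setminus\{p\}}$ that are not in $H$. The first letter is unmarked, and no two marked letters are consecutive. Each maximal run of unmarked letters is a reduced word for \eqref{eq:split1} that begins with a letter from $\Gamma_{\st(p)}$. Its product is therefore outside $\Gamma_{S\setminus\{p\}}$, and hence outside $H$. This product lies in $\Gamma_{S\setminus\{q\}}$, because $q\notin\st(p)$. So the products of the runs, together with the marked letters, form a reduced word for \eqref{eq:split2}. This proves the claim.

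By symmetry, every element of $Y_q$ starts in the other factor of \eqref{eq:split2}. Since $h\in H$, property (b) follows.
\end{pf}

From now on $S=[L_1]\times\dots\times[L_n]$. Define
\[
\dist(p,q)=\sum_{j:\,p_j\ne q_j}2^{n-j}.
\]
For $0\le\nu\le2^n-2$, let $\mathcal G_\nu$ be the graph in which distinct points are adjacent when their distance is at most $\nu$.

Fix a direction $i$. The \emph{prefix} of a point $p$ is $(p_1,\dots,p_{i-1})$. Let $B_i$ be the set of all prefixes, so that $|B_i|=L_1\cdots L_{i-1}$ and $|B_1|=1$. Distances between prefixes are given by the same formula. Write $c_i(g)$ for the set of prefixes of the points in $c(g)$. For a nonempty set $A\subseteq B_i$, put
\[
\nu(i,A)=\diam(A)+2^{n-i}-1,\qquad
S_{i,b}(A)=\{p\in S_{i,b}:\text{the prefix of $p$ lies in }A\}.
\]
Note that $0\le\nu(i,A)\le2^n-2$. The coordinates after the $i$th contribute at most $2^{n-i}-1$ to any distance. Hence every $S_{i,b}(A)$ is a clique of $\mathcal G_{\nu(i,A)}$.

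\begin{lemma}\label{lem:pingpong}
Let $\Gamma$ be as in Lemma~\ref{lem:clique}, for the graph $\mathcal G_{\nu(i,A)}$. For each $b\in[L_i]$, let $z_b\in\MM_m\otimes\CC\Gamma$ have norm at most $1$ and be supported on the finite set
\[
\Sigma_b=\{h\in\Gamma_{S_{i,b}}:c_i(h)=A\}\subseteq\Gamma_{S_{i,b}(A)} .
\]
Then $\|\sum_bz_b\|\le3\sqrt{L_i}$.
\end{lemma}
\begin{pf}
Choose $v,v'\in A$ at distance $\diam(A)$, where $v=v'$ if $|A|=1$. If $b\ne b'$, a point of $S_{i,b}(\{v\})$ and a point of $S_{i,b'}(\{v'\})$ are at distance at least $\diam(A)+2^{n-i}$. So they are distinct and not adjacent.

For $\gamma\in\Gamma$, let $\alpha(\gamma)$ be the set of those $b$ for which $\gamma\in Y_p$ for some $p\in S_{i,b}(\{v\})$. Define $\alpha'(\gamma)$ in the same way with $v'$, and put $\beta(\gamma)=\alpha(\gamma)\cup\alpha'(\gamma)$. By property (b) with $h=1$, any $b\in\alpha(\gamma)$ and $b'\in\alpha'(\gamma)$ are equal. Consequently,
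\begin{equation}\label{eq:oneempty}
|\beta(\gamma)|\ge2\quad\Longrightarrow\quad\alpha(\gamma)=\emptyset\ \text{ or }\ \alpha'(\gamma)=\emptyset .
\end{equation}
Put
\[
X_b=\{\gamma\in\Gamma:b\in\beta(\gamma)\text{ and }|\beta(\gamma)|\le2\}.
\]
Each element of $\Gamma$ lies in at most two of these sets.

We claim that for $h\in\Sigma_b$ and $\gamma\in\Gamma$, at least one of $\gamma$ and $h\gamma$ lies in $X_b$. Suppose that neither does. The content of $h$ is a clique that meets both $S_{i,b}(\{v\})$ and $S_{i,b}(\{v'\})$. By property (a),
\[
b\in\alpha(\gamma)\cup\alpha(h\gamma)\qquad\text{and}\qquad b\in\alpha'(\gamma)\cup\alpha'(h\gamma).
\]
Replacing $(\gamma,h)$ by $(h\gamma,h^{-1})$ if necessary, we may assume that $b\in\alpha(\gamma)$. Since $\gamma\notin X_b$, we have $|\beta(\gamma)|\ge3$. So \eqref{eq:oneempty} gives $\alpha'(\gamma)=\emptyset$ and $|\alpha(\gamma)|\ge3$. It follows that $b\in\alpha'(h\gamma)$, and the same reasoning gives $|\alpha'(h\gamma)|\ge3$.

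Choose $b_1\in\alpha(\gamma)$ and $b_2\in\alpha'(h\gamma)$ such that $b,b_1,b_2$ are distinct. There are points $p\in S_{i,b_1}(\{v\})$ and $q\in S_{i,b_2}(\{v'\})$ with $\gamma\in Y_p$ and $h\gamma\in Y_q$. These points are not adjacent, and they lie outside $c(h)\subseteq S_{i,b}$. This contradicts property (b), and the claim is proved.

We finish with Powers' argument. Let $\chi_b$ be the projection onto $\CC^m\otimes\ell^2(X_b)$. The claim gives $(I-\chi_b)z_b(I-\chi_b)=0$, so $z_b=\chi_bz_b+(I-\chi_b)z_b\chi_b$. Also $\sum_b\chi_b\le2I$. For unit vectors $\zeta$ and $\zeta'$, the Cauchy--Schwarz inequality now yields
\[
\Big|\Big\langle\zeta,\sum_bz_b\zeta'\Big\rangle\Big|\le\sum_b\big(\|\chi_b\zeta\|+\|\chi_b\zeta'\|\big)\le2\sqrt{2L_i}\le3\sqrt{L_i},
\]
as required.
\end{pf}

Such a bound cannot hold on the whole regular representation of a finite quotient, because that representation contains the trivial one. The next lemma shows that it does hold outside a small subspace.

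\begin{lemma}\label{lem:cut}
Let $\Gamma$ be a group and let $\kappa,\eta>0$. Let $\mathcal Y$ be a subset of a finite-dimensional subspace of $\MM_m\otimes\CC\Gamma$, with $\|y\|\le\kappa$ for all $y\in\mathcal Y$. Then there is a finite set $\Omega\subseteq\Gamma\setminus\{1\}$ with the following property. If $\varphi$ is a homomorphism from $\Gamma$ to a finite group $G$ whose kernel avoids $\Omega$, then some projection $P$ on $\ell^2(G)$ satisfies
\[
\tr(I-P)\le\eta|G|\qquad\text{and}\qquad\|\varphi(y)(I\otimes P)\|\le3\kappa\quad\text{for all }y\in\mathcal Y .
\]
Here $\varphi$ is extended linearly to $\MM_m\otimes\CC\Gamma$.
\end{lemma}
\begin{pf}
The set $\mathcal Y$ is totally bounded. So it has a finite subset $\mathcal Y_0$ such that every $y\in\mathcal Y$ satisfies $\sum_g\|y_g-y'_g\|\le\kappa$ for some $y'\in\mathcal Y_0$. This implies $\|\varphi(y)-\varphi(y')\|\le\kappa$ for every $\varphi$. Choose $j\ge1$ with $|\mathcal Y_0|\,m^24^{-j}\le\eta$. Let $\Omega$ consist of the nontrivial elements in the supports of the $(y^\dagger y)^j$, for $y\in\mathcal Y_0$.

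Suppose that the kernel of $\varphi$ avoids $\Omega$, and let $y\in\mathcal Y_0$. Then $(y^\dagger y)^j$ and its image have the same coefficient at the identity. This coefficient has norm at most $\kappa^{2j}$, so
\[
\tr\big(\varphi(y)^\dagger\varphi(y)\big)^j\le m|G|\kappa^{2j}.
\]
The eigenvectors of $\varphi(y)^\dagger\varphi(y)$ with eigenvalue greater than $4\kappa^2$ therefore span a space of dimension at most $m|G|4^{-j}$. Choose a basis of this space, and split each basis vector into its $m$ components in $\ell^2(G)$. Let $I-P$ be the projection onto the span of all these components, for all $y\in\mathcal Y_0$.

Then $\tr(I-P)\le\eta|G|$. The range of $I\otimes P$ is orthogonal to all the eigenvectors above, so $\|\varphi(y)(I\otimes P)\|\le2\kappa$ for $y\in\mathcal Y_0$. The bound for $y\in\mathcal Y$ follows from the choice of $\mathcal Y_0$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:group}]
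The number $|B_i|$ depends only on $L_1,\dots,L_{i-1}$. So we can choose $L_1,\dots,L_n$ in turn such that
\begin{equation}\label{eq:L}
9\cdot3^{|B_i|}\le\delta\sqrt{L_i}.
\end{equation}
This choice does not involve $Z$ or $m$. Let $\eta$ be $\delta^2$ divided by the number of pairs $(i,A)$ with $\emptyset\ne A\subseteq B_i$.

\smallskip
\emph{The group.}
We construct stable subgroups $N_0\supseteq N_1\supseteq\dots\supseteq N_{2^n-1}$ of finite index in $F$. Let $N_0$ be the kernel of the natural map $F\to Z^S$. Given $N_\nu$, apply Lemma~\ref{lem:clique} to $N_\nu$ and the graph $\mathcal G_\nu$. Call the resulting subgroup $K_\nu$, and put $\Gamma^\nu=F/K_\nu$.

For each pair with $\nu(i,A)=\nu$, let $\mathcal Y_{i,A}\subseteq\MM_m\otimes\CC\Gamma^\nu$ be the set of all sums $\sum_bz_b$ considered in Lemma~\ref{lem:pingpong}. Apply Lemma~\ref{lem:cut} to this set, with $\kappa=3\sqrt{L_i}$, to obtain a finite set $\Omega_{i,A}$. Since $\Gamma^\nu$ is residually finite, there is a normal subgroup $N'\supseteq K_\nu$ of finite index in $F$ such that $N'/K_\nu$ avoids all these sets. Put
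\[
N_{\nu+1}=N_\nu\cap\bigcap_{U\subseteq S}r_U^{-1}(N').
\]
This is a normal subgroup of finite index, and it is contained in $N'$. It is stable because $r_Ur_{U'}=r_{U\cap U'}$. It contains $K_\nu$ because $K_\nu$ is stable and lies in both $N_\nu$ and $N'$.

For a clique $C$ of $\mathcal G_\nu$ we have $N_\nu\cap F_C\subseteq K_\nu\subseteq N_{\nu+1}$. The graphs increase with $\nu$, so the subgroups $K_\nu$ increase as well. The last subgroup $N=N_{2^n-1}$ therefore satisfies
\begin{equation}\label{eq:sandwich}
K_\nu\subseteq N\subseteq N_{\nu+1}\subseteq N_\nu\qquad(0\le\nu\le2^n-2).
\end{equation}
Put $G=F/N$. Since $N\subseteq N_0$, the group $G$ maps onto $Z^S$. Let $\theta$ be this map followed by the sum of the coordinates. Together with \eqref{eq:cap}, this proves (1).

\smallskip
\emph{The projection.}
Fix a pair $(i,A)$ and put $\nu=\nu(i,A)$. By \eqref{eq:sandwich} there is a quotient map $\varphi:\Gamma^\nu\to G$, and its kernel avoids $\Omega_{i,A}$. Lemma~\ref{lem:cut} gives a projection $P_{i,A}$. Let $P$ be the projection onto the intersection of the ranges of all the $P_{i,A}$. The choice of $\eta$ gives (2).

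By \eqref{eq:sandwich} and Lemma~\ref{lem:clique}(1), we have $N\cap F_C=K_\nu\cap F_C$ for each clique $C=S_{i,b}(A)$. So $\varphi$ restricts to an isomorphism from $\Gamma^\nu_C$ onto $G_C$. This isomorphism commutes with the retractions, and hence it preserves contents as well as norms. Now suppose that $w_b\in\MM_m\otimes\CC G_{S_{i,b}}$ is supported on elements $g$ with $c_i(g)=A$, for each $b$. After rescaling, $\sum_bw_b$ is the image under $\varphi$ of an element of $\mathcal Y_{i,A}$. Since $P=P_{i,A}P$, we obtain
\begin{equation}\label{eq:piece}
\Big\|\sum_bw_b\,(I\otimes P)\Big\|\le9\sqrt{L_i}\,\max_b\|w_b\| .
\end{equation}

\smallskip
\emph{The estimate.}
Let $x_b\in\MM_m\otimes\CC G_{S_{i,b}}$ be centered, with $\|x_b\|\le1$. Let $x_b^A$ be the part of $x_b$ supported on the elements with $c_i(g)=A$. Since $x_b$ is centered, it is the sum of the $x_b^A$ over the nonempty sets $A\subseteq B_i$.

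Let $x_b^{\le A}$ be the part supported on the elements with $c_i(g)\subseteq A$, so that $x_b^{\le\emptyset}=0$. For nonempty $A$ this is the restriction of $x_b$ to the subgroup $G_{S_{i,b}(A)}$. Restriction to a subgroup $H$ amounts to compression to $\CC^m\otimes\ell^2(H)$, so $\|x_b^{\le A}\|\le1$. By inclusion and exclusion,
\[
x_b^A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}x_b^{\le A'},\qquad\text{and hence}\qquad\|x_b^A\|\le2^{|A|}.
\]
Summing \eqref{eq:piece} over $A$ and using \eqref{eq:L}, we get
\[
\Big\|\frac1{L_i}\sum_bx_b\,(I\otimes P)\Big\|\le\frac9{\sqrt{L_i}}\sum_{A\subseteq B_i}2^{|A|}=\frac{9\cdot3^{|B_i|}}{\sqrt{L_i}}\le\delta .
\]
This proves (3).
\end{pf}

\end{document}
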